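# Limits of Data Splitting for Two-Sample Tests with Learned Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep-kernel two-sample tests learn a kernel on one part of the data and test on the other. They are justified by their power against a fixed alternative as the sample grows. We ask what learning contributes in that regime. Simple kernels already attain the optimal error exponent, so we study the next term of the log type II error, which counts the observations a test wastes. For general classes of alternatives with bounded log-likelihood ratios, we determine the least worst-case waste over all learning algorithms, kernels and split sizes, up to constant factors and an entropy term. It is the value of an explicit convex program, and it is attained by a test that uses no training labels. When the log-likelihood ratio is a single ReLU unit in dimension $d\ge4$, the best split test wastes order $N^{d/(d+3)}$ of its $N$ pairs, as does an untrained translation-invariant kernel. Refitting the network inside each resample wastes only order $\sqrt N$, which is optimal among all tests.

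## 1 Introduction

A two-sample test decides whether two data sets have a common distribution. Tests based on the maximum mean discrepancy (MMD) are a standard choice (Gretton et al., 2012), and their performance depends on the kernel. Building on Sutherland et al. (2017), Liu et al. (2020) parameterize the kernel by a deep network, fit it on a training split, and run a permutation test on the remaining data. Classifier tests follow the same pattern (Lopez-Paz & Oquab, 2017; Cheng & Cloninger, 2019).

The case for this procedure is made at a fixed alternative and a large sample size. Liu et al. argue that translation-invariant kernels cannot adapt to the structure of the data. They prove that their selection criterion is estimated consistently, and they derive a training size of about $N^{3/4}$ from a bound on the power. That bound holds on the event that training succeeds. The type II error in this regime is exponentially small, however, so rare training sets can determine it.

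*Once the randomness of training is counted, does a learned kernel still beat an untrained one at large sample sizes?*

We show that it does not, when performance is measured by the number of observations wasted. The training sets that matter are those in which both samples appear to come from the geometric mean of the two distributions. Such a set tells the learner nothing, yet it costs the same probability per observation as an uninformative test set.

We first turn this into a comparison with a kernel trained on noise (Proposition 2). Our main result then characterizes the best performance of all split tests on a class of alternatives (Theorem 5). It places no boundedness, smoothness or computational restriction on the learned kernel. For a single ReLU unit it gives a sharp curse of dimensionality, which disappears when the network is refitted inside each resample (Theorem 6).

## 2 Split Two-Sample Tests

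**Two-sample testing.** We observe $N$ independent pairs $U_i=(X_i,Y_i)\sim P\times Q$ on a separable metric space $\mathcal X$, and test $P=Q$ at a fixed level $\alpha\in(0,\frac12)$. Given a probability measure $R$ and a measurable $f:\mathcal X\to[-1,1]$, define the alternative
$$dP_f\propto e^{f}\,dR,\qquad dQ_f\propto e^{-f}\,dR .$$
Every pair with $|\log dP/dQ|\le2$ has this form, with $f=\frac12\log dP/dQ$ and $dR\propto\sqrt{dP\,dQ}$.

We write $\Pr_0$ and $\mathbb E_0$ for the null $P=Q=R$. Our lower bounds need validity only under this null, so they allow the test to know $R$. The tests we construct are valid under every null.

A class of alternatives is a nonempty set $\mathcal F$ of such functions that is totally bounded in the supremum norm. Let $M$ be the size of a smallest $1/N$-net contained in $\mathcal F$, and put
$$\Lambda_N=\sqrt{N\log(2NM)} .$$
For a network that is Lipschitz in $D$ bounded parameters, $\Lambda_N=O(\sqrt{DN\log N})$.

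**Test power.** Let $a_f(x,y)=f(x)-f(y)$ and
$$B(f)=\log\mathbb E_0\,e^{a_f(U_1)}=-2\log\int\sqrt{dP_f\,dQ_f}.$$
Let $\beta_N(f)$ be the type II error of a test. Zhu et al. (2021) showed that $B(f)$ is the best possible exponent of $\beta_N(f)$. They also showed that on $\mathbb R^d$ it is attained by MMD tests with any bounded continuous characteristic kernel. A benefit of learning must therefore appear in the *excess*
$$\Delta_N(f):=\log\beta_N(f)+NB(f)=\log\mathbb E_0\Big[\mathbf 1\{\text{accept}\}\,e^{\sum_i a_f(U_i)}\Big].\tag{1}$$
The second equality holds because $P_f\times Q_f$ has density $e^{a_f-B(f)}$ with respect to $R\times R$.

Since $\beta_N=e^{-B(N-\Delta_N/B)}$, the ratio $\Delta_N/B$ counts wasted pairs, in the spirit of the deficiency of Hodges & Lehmann (1970). By (1), $\Delta_N$ is convex in $f$ and $2N$-Lipschitz in the supremum norm.

Some waste is unavoidable. If $f$ is not $R$-almost surely constant, then for large $N$ every level-$\alpha$ test has
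$$\Delta_N(f)\ge c_f\sqrt N,\qquad c_f>0.\tag{2}$$
Indeed, by the central limit theorem, $\Pr_0(\sum_i a_f(U_i)\ge c\sqrt N)$ has a limit above $\alpha$ when $c>0$ is small. This event therefore meets the acceptance event with probability bounded away from zero.

**Labels as signs.** Draw independent uniform signs $\varepsilon_i$. Let $Z_i=U_i$ if $\varepsilon_i=1$, and let $Z_i=(Y_i,X_i)$ otherwise. Thus $Z$ holds the unlabeled pairs and $\varepsilon$ holds their labels. Under any null, $\varepsilon$ is independent of $Z$. We also have $a_f(U_i)=\varepsilon_i a_f(Z_i)$.

For a kernel $k$, the statistic of Liu et al. is proportional to $\sum_{i\ne j}H_{ij}$, where
$$H_{ij}=k(X_i,X_j)+k(Y_i,Y_j)-k(X_i,Y_j)-k(Y_i,X_j).$$
For $i\ne j$, swapping either pair negates $H_{ij}$. Given $Z$, the statistic is therefore a quadratic form in $\varepsilon$.

**Selecting a kernel.** The following definition allows any selection rule.

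**Definition 1.** A *split test* has $t$ training pairs and $n=N-t$ test pairs. It accepts when $S(\varepsilon_{t+1},\dots,\varepsilon_N)\le0$, where $S$ is a polynomial of degree at most two. The coefficients of $S$ are measurable functions of $Z$, of $\varepsilon_1,\dots,\varepsilon_t$, and of independent randomness. We require $\Pr_0(\text{reject}\mid U_1,\dots,U_t)\le\alpha$. The test is *blind* if $t=0$.

This covers the learned-kernel permutation test with any architecture, objective and optimizer. Exact and valid Monte Carlo permutation thresholds are both allowed, since they can be generated from $Z$ and independent randomness. It also covers classifier tests based on accuracy or mean logits, which are linear in the test labels.

**Relationship to earlier work.** Beyond the first-order result of Zhu et al., Harsha, Ravi & Koch (2026) compute a second-order term of order $\sqrt N$ for invariant divergence tests on finite alphabets. Neither paper treats learned statistics.

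Kim et al. (2021) and Gerber et al. (2023) show that split classifier tests attain minimax sample sizes for several classes, up to constant or logarithmic factors. That scale is too coarse to see an excess of order $o(N)$.

Tests that avoid splitting have been developed by Sriperumbudur et al. (2009), Kübler et al. (2020), Schrab et al. (2023) and Biggs et al. (2023). Fixed feature spaces are known to approximate single neurons poorly (Barron, 1993; Yehudai & Shamir, 2019; Siegel & Xu, 2024). Our lower bound shows that this obstruction persists in split testing even when the features are learned from labeled data.

## 3 Limits of Learned Kernels

Freezing the training set of a split test at a value $\mathcal D$ gives a test on $n$ pairs. For a learned MMD test, this is the ordinary MMD test with the one kernel learned from $\mathcal D$. Write $\Delta_n^{\mathcal D}(f)$ for its excess.

**Proposition 2.** Every split test satisfies
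$$\Delta_N(f)\ge tB(f)-C\sqrt N,\tag{3}$$
where $C$ depends only on $\alpha$. Moreover, let $\mathcal D\sim(R\times R)^t$ be pure noise, let $\delta\in(0,1)$, and put $L=\log(2M/\delta)$. With probability at least $1-\delta$, simultaneously for all $f\in\mathcal F$,
$$\Delta_n^{\mathcal D}(f)\le\Delta_N(f)+\sqrt{8tL}+L+4.\tag{4}$$

*Proof.* Conditioning on the training set in (1) gives
$$e^{\Delta_N(f)}=\mathbb E_0\exp\Big(\sum_{i\le t}a_f(U_i)+\Delta_n^{\mathcal D}(f)\Big).\tag{5}$$
By Chebyshev's inequality, $\sum_{i>t}a_f(U_i)\ge-C\sqrt N$ outside an event of null probability $(1-\alpha)/2$. The conditional acceptance probability is at least $1-\alpha$. After enlarging $C$, we get $\Delta_n^{\mathcal D}(f)\ge-C\sqrt N$ almost surely, and (5) gives (3).

Now fix $f$ in the net. By Markov's inequality, the exponent in (5) exceeds $\Delta_N(f)+L$ with probability at most $e^{-L}$. By Hoeffding's inequality, $\sum_{i\le t}a_f(U_i)<-\sqrt{8tL}$ with probability at most $e^{-L}$. Take a union bound over the net. Passing from the net to $\mathcal F$ changes each excess by at most 2. ∎

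For a fixed nonconstant $f$, (2) and (3) give $t+\sqrt N=O(\Delta_N(f))$. If $L=o(\sqrt N)$, then (4) reads
$$\Delta_n^{\mathcal D}(f)\le(1+o(1))\,\Delta_N(f).$$
A kernel trained on noise thus wastes, to leading order, no more observations than the learned test.

This does not yet say how small the excess can be. Given noise, a good learner could return an excellent general-purpose kernel. Section 5 determines what any such choice can achieve.

## 4 Learning Without Splitting

For comparison, consider maximizing the MMD over the linear deep kernels $f(x)f(y)$ on the whole sample, in the manner of Sriperumbudur et al. (2009). The *retrained test* rejects when
$$\sup_{f\in\mathcal F}\Big|\sum_{i=1}^N\varepsilon_i a_f(Z_i)\Big|$$
exceeds its $(1-\alpha)$-quantile over fresh uniform signs. The maximization is repeated for each sign vector, so the test has level $\alpha$.

**Proposition 3.** Let $\mathfrak R_N=\sup_z\mathbb E_\varepsilon\sup_{f\in\mathcal F}|\sum_i\varepsilon_i a_f(z_i)|$. The retrained test satisfies
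$$\sup_{f\in\mathcal F}\Delta_N(f)\le\mathfrak R_N/\alpha\le C\Lambda_N,$$
where $C$ depends only on $\alpha$.

*Proof.* By Markov's inequality the quantile is at most $\mathfrak R_N/\alpha$. On acceptance, this bounds the exponent in (1). The sub-Gaussian maximal inequality on the net gives $\mathfrak R_N\le2+\sqrt{8N\log(2M)}$. ∎

## 5 Theoretical Analysis

We begin with a result for general classes and then evaluate it for neural networks. The proofs are in Appendix A. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a matrix.

**Definition 4.** For a nonempty compact set $\mathcal A\subset[-2,2]^n$, let
$$V(\mathcal A)=\max\Big\{\mathbb E\big[a\cdot u-|u|^2\big]\ :\ (a,u)\text{ random in }\mathcal A\times[-1,1]^n,\ \ \mathbb E\,uu^{\mathsf T}\preceq I\Big\}.$$
Let $\mathcal A(Z)$ be the closure of $\{(a_f(Z_i))_{i\le N}:f\in\mathcal F\}$, and put $V_N=\mathbb E_0V(\mathcal A(Z))$.

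The dual form is $V(\mathcal A)=\inf_{K\succeq0}\Psi(K)$, where
$$\Psi(K)=\operatorname{tr}K+\max_{a\in\mathcal A,\ u\in[-1,1]^n}\big\{a\cdot u-|u|^2-u^{\mathsf T}Ku\big\}.\tag{6}$$
Without the box constraint on $u$, the maximum would equal $\frac14\max_a a^{\mathsf T}(I+K)^{-1}a$, a worst-case kernel ridge regression objective. So $V_N$ measures how well *one* Gram matrix of small trace can fit *every* function in the class.

**Theorem 5.** There are $c,C>0$, depending only on $\alpha$, such that for every $R$, $\mathcal F$ and $N$,
$$cV_N-C\Lambda_N\ \le\ \inf_{\text{split tests}}\ \sup_{f\in\mathcal F}\Delta_N(f)\ \le\ C(V_N+1).$$
The upper bound is attained by a blind test that does not depend on $R$ and has level $\alpha$ under every null.

Whenever $V_N\gg\Lambda_N$, the best split test has excess of order $V_N$, and an empty training set is optimal up to constants. By Proposition 3, retraining is then better by an unbounded factor.

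For a first example, let $R$ be uniform on $\{\pm1\}^d$ with $d=\lceil\log_2(4N^2)\rceil$, and let $\mathcal F$ consist of all parities. With probability at least $\frac12$, the $2N$ points are distinct. In that case a uniformly random parity has $\mathbb E\,aa^{\mathsf T}=2I$, and $u=a/2$ gives $V\ge N/2$. Hence $V_N\ge N/4$, while $\Lambda_N=O(\sqrt{N\log N})$. For large $N$, every split test loses a constant fraction of the exponent on some parity.

A gap remains in fixed dimension. Let $R$ be uniform on the unit ball of $\mathbb R^d$, and define
$$f_\theta(x)=(w\cdot x-b)_+,\qquad\theta=(w,b)\in\Theta:=\mathbb S^{d-1}\times[0,\tfrac12].$$

**Theorem 6.** Fix $d\ge4$. Let $\mathcal F$ contain every $f_\theta$ and consist of networks $\sum_j c_jf_{\theta_j}$ with $\sum_j|c_j|\le1$. As $N\to\infty$, with constants depending only on $d$ and $\alpha$,
$$\inf_{\text{split tests}}\sup_{f\in\mathcal F}\Delta_N(f)\asymp N^{\frac d{d+3}},\qquad\inf_{\text{all level-}\alpha\text{ tests}}\sup_{f\in\mathcal F}\Delta_N(f)\asymp\sqrt N .$$
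The second rate is attained by the retrained test. The first is attained, with no training, by the exact MMD permutation test with the translation-invariant kernel
$$k(x,y)=\int_{|\omega|\le N^{1/(d+3)}}(1+|\omega|)^{-7/2}\cos\big(\omega\cdot(x-y)\big)\,d\omega.\tag{7}$$
Furthermore, take any sequence of split tests and any positive $\eta_N\to0$. For all $\theta$ in a dense $G_\delta$ subset of $\Theta$, we have $\Delta_N(f_\theta)>\eta_NN^{d/(d+3)}$ for infinitely many $N$.

The last statement shows that the loss occurs at alternatives that do not change with $N$.

## 6 Conclusions

Against fixed alternatives, learning a kernel on a split does not remove the limitations of a single kernel. The worst-case excess is governed by how well one Gram matrix fits the whole class. For one ReLU unit this costs $N^{d/(d+3)}$, whereas refitting inside the resampling loop costs $\sqrt N$.

These results concern very small type II errors. They are consistent with the gains that Liu et al. observe at moderate power, and with their guarantees conditional on successful training. We have not addressed the computational cost of retraining. Cross-fitted tests and tests that aggregate many kernels generally fall outside Definition 1, and we leave their excess open.

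## A Theoretical analysis

Section A.2 proves Theorem 5 from an inequality on the Boolean cube, which is established in Section A.3. Section A.4 proves Theorem 6.

### A.1 Preliminaries

Besides textbook inequalities, we use four published results.

**(A) Bonami's lemma** (O'Donnell, 2014, Chapter 9). A polynomial $S$ of degree at most two in uniform signs satisfies $\mathbb ES^4\le81(\mathbb ES^2)^2$.

**(B) Noise sensitivity** (Harsha, Klivans & Meka, 2014). For such an $S$, redraw each sign independently with probability $\eta$. The value of $\mathbf 1\{S\le0\}$ changes with probability at most $C\eta^{1/14}$, where $C$ is absolute.

**(C) Self-bounding functions** (Boucheron et al., 2013, Theorem 6.12). Let $v\ge0$ be a function of independent variables, and let $v_i$ not depend on the $i$th variable. Suppose $0\le v-v_i\le1$ and $\sum_i(v-v_i)\le v$. Then $\log\mathbb Ee^{\lambda v}\le(e^\lambda-1)\mathbb Ev$ for all real $\lambda$. In particular, $\Pr(v\le\mathbb Ev/2)\le e^{-\mathbb Ev/8}$.

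**(D) Matrix Khintchine inequality** (Tropp, 2015, Chapter 4). Symmetric $m\times m$ matrices $A_i$ satisfy $\mathbb E\|\sum_i\varepsilon_iA_i\|\le\sqrt{2\log(2m)}\,\|\sum_iA_i^2\|^{1/2}$.

In Definition 4, the possible values of $(a\cdot u-|u|^2,uu^{\mathsf T})$ form a compact subset of a finite-dimensional space. Its convex hull is compact, so the maximum is attained by a finitely supported law. Sion's minimax theorem, applied to
$$\mathbb E[a\cdot u-|u|^2]+\operatorname{tr}\big(K(I-\mathbb E\,uu^{\mathsf T})\big),$$
gives the dual form (6). By continuity, rational positive definite $K$ suffice there. Since $\mathcal F$ is separable, $V(\mathcal A(Z))$ is measurable.

Finally, $0\le V(\mathcal A)\le n$, because $u=0$ is feasible and $a_iu_i-u_i^2\le1$.

For $T\subset\{1,\dots,N\}$, let $V_T$ be the value of the program for the pairs $(Z_i)_{i\in T}$, with $V_\emptyset=0$.

**Lemma 7.** Let $T$ contain each of $n$ specified indices independently with probability $\eta\in(0,1]$, independently of $Z$. Under $\Pr_0$, the variable $V_T$ satisfies the conclusions of (C), and $\mathbb E_0V_T\ge(\eta n/N)V_N$.

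*Proof.* For any index set $T$, take an optimal law and put $c_i=\mathbb E[a_iu_i-u_i^2]\le1$, so that $V_T=\sum_{i\in T}c_i$. For $T'\subset T$,
$$\sum_{i\in T'}c_i\le V_{T'}\le V_T.\tag{8}$$
The first inequality follows by deleting coordinates. The second follows by extending $a$ and padding $u$ with zeros.

Hence $0\le V_T-V_{T\setminus\{i\}}\le c_i$ for $i\in T$. This verifies (C) for the independent variables $(Z_i,\mathbf 1\{i\in T\})$.

By exchangeability, the law of $V_T$ is unchanged if the $n$ specified indices are chosen uniformly at random. Each index then belongs to $T$ with probability $\eta n/N$. Apply the first inequality of (8) to $T\subset\{1,\dots,N\}$ and take expectations. ∎

### A.2 Proof of the main result

In this section, constants depend only on $\alpha$.

**Upper bound in Theorem 5.** Given $Z$, write $V=V(\mathcal A(Z))$. Let $K$ be the first matrix, in a fixed enumeration of the rational positive definite matrices, with $\Psi(K)\le V+1$. Accept on
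$$A=\{\varepsilon:\varepsilon^{\mathsf T}K\varepsilon\le\operatorname{tr}K/\alpha\}.$$
This test is blind. Markov's inequality gives level $\alpha$ under every null.

Fix $a\in\mathcal A(Z)$. Let $\mu$ be the law on the cube proportional to $\mathbf 1_Ae^{a\cdot\varepsilon}$, and let $z$ be its mean. Subadditivity of entropy and Pinsker's inequality give
$$\log\mathbb E_\varepsilon[\mathbf 1_Ae^{a\cdot\varepsilon}]=a\cdot z-\mathrm{KL}(\mu\,\|\,\text{uniform})\le a\cdot z-\tfrac12|z|^2 .$$
By convexity, $z^{\mathsf T}Kz\le\operatorname{tr}K/\alpha$. Put $\kappa=\sqrt\alpha/2$ and take $u=\kappa z$ in (6). Then
$$V+1\ge\operatorname{tr}K+\kappa\,a\cdot z-\kappa^2|z|^2-\tfrac14\operatorname{tr}K\ge\kappa\big(a\cdot z-\tfrac12|z|^2\big).$$
By (1) and Lemma 7 with $n=N$ and $\eta=1$,
$$\Delta_N(f)\le\log\mathbb E_0e^{(V+1)/\kappa}\le\kappa^{-1}+(e^{1/\kappa}-1)V_N .\qquad\blacksquare$$

**Lower bound in Theorem 5.** Replacing $\mathcal F$ by its net lowers $V_N$ by at most 2, so assume $|\mathcal F|=M$.

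By (3), $\Delta_N\ge-C\sqrt N$ always. The claim is therefore immediate if $V_N$ is below any given constant. It is also immediate if $\log M>N$, since then $\Lambda_N\ge N\ge V_N$. So assume that $V_N$ is large and that $\log M\le N$, which gives $\log M\le\Lambda_N$.

*Case 1: $t>N/2$.* We have $V(\mathcal A(Z))\le\frac14\max_f\sum_ia_f(Z_i)^2$ and $\mathbb E_0a_f^2=2\operatorname{Var}_Rf$. By symmetry of $a_f$,
$$B(f)=\log\mathbb E_0\cosh a_f\ge\log(1+\operatorname{Var}_Rf)\ge\tfrac12\operatorname{Var}_Rf .$$
The maximal inequality for bounded independent sums gives $V_N\le N\max_fB(f)+C\Lambda_N$. Now (3) gives $\max_f\Delta_N(f)\ge V_N/2-C\Lambda_N$.

*Case 2: $t\le N/2$.* Let $T$ contain each test index independently with probability $\eta$. Let $\mathcal G$ be generated by $Z$, $T$, the test's independent randomness, and all signs outside $T$. Given $\mathcal G$, the signs in $T$ are uniform under $\Pr_0$, and $S$ is a fixed polynomial of degree at most two in them.

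Put $p=\Pr_0(\text{accept}\mid\mathcal G)$. Then $2\mathbb E_0[p(1-p)]$ is the probability that redrawing the signs in $T$ changes the decision. By (B), we can fix $\eta=\eta(\alpha)>0$ so that $\mathbb E_0[p(1-p)]\le(1-\alpha)/4000$. It follows that
$$\Pr\nolimits_0\big(p\ge1-\tfrac1{2000}\big)\ge\mathbb E_0p-2000\,\mathbb E_0[p(1-p)]\ge\frac{1-\alpha}2 .$$

Each of the following two events fails with probability at most $(1-\alpha)/8$:
$$V_T\ge\eta V_N/4,\qquad\qquad\min_{f\in\mathcal F}\sum_{i\notin T}a_f(U_i)\ge-C\Lambda_N .$$
For the first, use Lemma 7 and the assumption that $V_N$ is large. For the second, use Hoeffding's inequality and a union bound.

All three events belong to $\mathcal G$, and they hold together with probability at least $(1-\alpha)/4$. On their intersection, Lemma 8 below applies to the signs in $T$ and gives
$$\sum_{f\in\mathcal F}\mathbb E_0\Big[\mathbf 1\{\text{accept}\}\,e^{\sum_ia_f(U_i)}\ \Big|\ \mathcal G\Big]\ge\exp\big(\eta V_N/100-C\Lambda_N\big).$$
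Taking expectations yields
$$M\max_fe^{\Delta_N(f)}\ge\tfrac{1-\alpha}4\exp\big(\eta V_N/100-C\Lambda_N\big).$$
Since $\log M\le\Lambda_N$, the claim follows. ∎

### A.3 Quadratic tests on the cube

**Lemma 8.** Let $\mathcal A\subset[-2,2]^n$ be nonempty and compact. Let $S$ have degree at most two, and suppose that $A=\{S\le0\}\subset\{\pm1\}^n$ has uniform measure at least $1-1/2000$. Then, for an absolute constant $C$,
$$\max_{a\in\mathcal A}\log\mathbb E_\varepsilon\big[\mathbf 1_Ae^{a\cdot\varepsilon}\big]\ge\frac{V(\mathcal A)}{25}-C\sqrt{n\log(2n)} .$$

The idea is to bias the signs toward a random alternative, and then cancel the resulting correlations exactly at a small cost in likelihood. The link between limited independence and quadratic thresholds is well known (Diakonikolas et al., 2010; Austrin & Håstad, 2011). Inverting the arcsine law by an entrywise sine is Krivine's (1979) device, and the Gaussian smoothing in Step 4 is also a known technique.

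*Proof.* Write $V=V(\mathcal A)$.

*Step 1: unbiased, pairwise independent signs land in $A$ with probability at least $1/(37n)$.* This is clear if $S$ is constant on the cube. Otherwise, rescale and write $S=S_0-\tau$, where $S_0$ is multilinear with mean 0 and variance 1 under the uniform law.

By (A) and Hölder's inequality, $\mathbb E|S_0|\ge1/9$. Therefore
$$\tfrac1{18}\le\mathbb E(S_0)_+\le\tfrac1{36}+\Pr\big(S_0>\tfrac1{36}\big)^{1/2}.$$
So $\Pr(S_0>1/36)\ge1/1296$, which forces $\tau>1/36$. Also $|S_0|\le n$, by Cauchy–Schwarz over its at most $n^2$ monomials.

If a law $\mu$ on the cube has mean zero and covariance $I$, then
$$0=\mathbb E_\mu S_0\ge\tfrac1{36}\big(1-\mu(A)\big)-n\,\mu(A).$$
Hence $\mu(A)\ge1/(37n)$.

*Step 2: a bias that always gains.* We construct a finitely supported pair $(a,g)\in\mathcal A\times[-1,1]^n$ with
$$a\cdot g-|g|^2\ge V/2\ \text{ surely},\qquad\mathbb E\,gg^{\mathsf T}\preceq I,\qquad\mathbb E|g|^2\le V.\tag{9}$$
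If $V=0$, take $g=0$. Otherwise let $(a,u)$ be optimal in Definition 4. Scaling $u$ by a constant in $[0,1]$ preserves feasibility. Optimality therefore implies $\mathbb E\,a\cdot u\ge2\mathbb E|u|^2$, that is, $\mathbb E|u|^2\le V$.

Let $G=a\cdot u-|u|^2$ and $W=G\,\mathbf 1\{G\ge V/2\}$, so that $\mathbb EW\ge V/2$. Reweight the law by $W/\mathbb EW$, and put $g=su$ with $s=V/(2G)\le1$. Then $a\cdot g-|g|^2\ge sG=V/2$. Since $Ws^2/\mathbb EW\le s\le1$, the new second moment matrix of $g$ is dominated by the old one of $u$. This proves (9).

Let $m=\mathbb Eg$. Then $|m|\le1$, since $mm^{\mathsf T}\preceq I$. Put $z=(g-m)/10$ and $\Sigma=\mathbb E\,zz^{\mathsf T}$. We have
$$\mathbb Ez=0,\qquad|z_i|\le\tfrac15,\qquad\|\Sigma\|\le10^{-2},\qquad\|\Sigma\|_F^2\le\|\Sigma\|\operatorname{tr}\Sigma\le10^{-4}V .$$
Using $|a|\le2\sqrt n$ and $|g-m|^2\le2|g|^2+2$, we also have
$$(a-z)\cdot z\ge\frac{a\cdot g}{10}-\frac{|g|^2}{50}-\frac{\sqrt n}5-\frac1{50}\ge\frac V{20}-\sqrt n.\tag{10}$$

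*Step 3: canceling the correlations.* Let $\Gamma$ have zero diagonal and entries $\Gamma_{ij}=-\sin(2\pi\Sigma_{ij})$ for $i\ne j$. The operator norm is submultiplicative for entrywise products, and deleting a diagonal at most doubles it. The power series of the sine, together with $|\sin x|\le|x|$, therefore gives
$$\|\Gamma\|\le2\sinh(2\pi/100)\le\tfrac12,\qquad\|\Gamma\|_F^2\le4\pi^2\|\Sigma\|_F^2\le V/250 .$$

Draw $\zeta\sim\mathcal N(0,I+\Gamma)$ independently of $(a,z)$. Given these variables, draw independent signs $\varepsilon_i$ with means $z_i+\frac12\operatorname{sgn}\zeta_i$. Call the joint law $\mu$.

Each sign has mean zero. By the Gaussian arcsine formula, for $i\ne j$,
$$\mathbb E_\mu\varepsilon_i\varepsilon_j=\Sigma_{ij}+\frac1{2\pi}\arcsin\Gamma_{ij}=0 .$$
Step 1 gives $\mu(A)\ge1/(37n)$.

*Step 4: the gain survives.* Put $v=a-z$, so that $|v|\le3\sqrt n$. Write $\zeta=\zeta'+\zeta''$, with independent $\zeta'\sim\mathcal N(0,I/2)$ and $\zeta''\sim\mathcal N(0,I/2+\Gamma)$.

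Given $(a,z,\zeta'')$, the signs are independent with means $z_i+\psi(\zeta_i'')$. Here $\psi(x)=\Phi(\sqrt2x)-\frac12$, with $\Phi$ the standard normal distribution function. The function $\psi$ is odd and 1-Lipschitz, and $\zeta''$ has covariance at most $I$.

Apply Hoeffding's lemma to the signs, and then Gaussian concentration to the centered variable $\sum_iv_i\psi(\zeta_i'')$. This gives
$$\mathbb E_\mu\big[e^{\lambda v\cdot(\varepsilon-z)}\mid a,z\big]\le e^{\lambda^2|v|^2}\qquad(\lambda\in\mathbb R).$$
So the event $F=\{v\cdot(\varepsilon-z)\ge-6\sqrt{n\log(74n)}\}$ fails with probability at most $1/(74n)$. Hence $\mu(A\cap F)\ge1/(74n)$.

*Step 5: the cost of canceling.* Let $\tilde\mu$ be the same construction with $\zeta\sim\mathcal N(0,I)$. A Gaussian integral gives
$$\mathbb E_{\tilde\mu}(d\mu/d\tilde\mu)^2=\det(I-\Gamma^2)^{-1/2}\le e^{\|\Gamma\|_F^2}\le e^{V/250}.$$
By Cauchy–Schwarz, $\tilde\mu(A\cap F)\ge(74n)^{-2}e^{-V/250}$. Fix a value of $(a,z)$ for which the conditional probability is at least this large.

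Under $\tilde\mu(\cdot\mid a,z)$, the signs have density $\prod_i(1+z_i\varepsilon_i)\le e^{z\cdot\varepsilon}$ with respect to the uniform law. Using (10),
$$\begin{aligned}\mathbb E_\varepsilon[\mathbf 1_Ae^{a\cdot\varepsilon}]&\ge\mathbb E_{\tilde\mu}[\mathbf 1_{A\cap F}\,e^{v\cdot\varepsilon}\mid a,z]\\&\ge(74n)^{-2}\exp\Big(\frac V{20}-\frac V{250}-\sqrt n-6\sqrt{n\log(74n)}\Big).\end{aligned}$$
Since $\frac1{20}-\frac1{250}\ge\frac1{25}$, the lemma follows. ∎

### A.4 ReLU networks

Put $h=N^{-1/(d+3)}$. Then $Nh^3=N^{d/(d+3)}$, which dominates $\sqrt{N\log N}$ because $d\ge4$. Constants may now depend on $d$.

**Lemma 9.** Let $O\subset\Theta$ be nonempty and relatively open. For large $N$, the class $\{f_\theta:\theta\in O\}$ has $V_N\ge c_ONh^3$, where $c_O>0$.

*Proof.* Constants in this proof may depend on $O$. Let $\pi$ be uniform on $O$. We build a feasible law from ridgelets (Candès, 1999).

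Let $\chi(s)$ be $s_+$ minus its $L^2[-1,1]$ projection onto polynomials of degree at most $d$, extended by zero outside $[-1,1]$. Then $\chi$ is bounded, its moments up to order $d$ vanish, and $\int s_+\chi(s)\,ds=\int\chi^2>0$. The vanishing moments give $|\hat\chi(\rho)|\le C\min(1,|\rho|^{d+1})$, and hence $|\hat\chi(\rho)|^2\le C|\rho|^{d-1}$. Define
$$g_\theta(x)=h\,\chi\big((w\cdot x-b)/h\big).$$

*Moments.* The density $r(s)\propto(1-s^2)^{(d-1)/2}$ of $w\cdot X$ under $R$ is smooth and positive on $[-\frac34,\frac34]$. For small $h$, uniformly in $\theta$,
$$\mathbb E_Rf_\theta g_\theta=h^3\!\int s_+\chi(s)\,r(b+hs)\,ds\ge ch^3,\qquad\mathbb E_Rg_\theta=h^2\!\int\chi(s)\,r(b+hs)\,ds=O(h^4).$$
Similarly $\mathbb E_Rg_\theta^2=O(h^3)$. Since $\mathbb E_0a_fa_g=2\operatorname{Cov}_R(f,g)$, we obtain
$$\mathbb E_0\,a_{f_\theta}a_{g_\theta}\ge ch^3,\qquad\mathbb E_0\,a_{g_\theta}^2\le Ch^3.\tag{11}$$

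*The population operator.* Define $\mathcal T:L^2(R)\to L^2(\pi)$ by $\mathcal T\varphi(\theta)=\mathbb E_R[\varphi g_\theta]$. Let $\varphi_0$ be $\varphi$ times the density of $R$, extended by zero to $\mathbb R^d$.

Letting $b$ range over $\mathbb R$, the Fourier transform of $\mathcal T\varphi(w,\cdot)$ has modulus $h^2|\hat\chi(h\rho)|\,|\hat\varphi_0(\rho w)|$. Plancherel's theorem and polar coordinates give
$$\|\mathcal T\varphi\|_{L^2(\pi)}^2\le Ch^{d+3}\int_{\mathbb S^{d-1}}\int_{\mathbb R}|\rho|^{d-1}|\hat\varphi_0(\rho w)|^2\,d\rho\,dw\le\frac CN\|\varphi\|_{L^2(R)}^2 .$$

*The empirical operator.* Let $\xi_i\in L^2(\pi)$ be the function $\theta\mapsto a_{g_\theta}(Z_i)$. Its norm is at most $Ch$. For any unit vector $\phi\in L^2(\pi)$,
$$\mathbb E_0\langle\xi_i,\phi\rangle^2=2\operatorname{Var}_R(\mathcal T^*\phi)\le C/N .$$
Put $x=\mathbb E_0\|\sum_i\xi_i\otimes\xi_i\|$. Following Rudelson (1999), symmetrize and apply (D) on the span of the $\xi_i$. This gives $x\le C+Ch\sqrt{x\log(2N)}$, so $x\le C$.

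The Gram matrix $(\langle\xi_i,\xi_j\rangle)_{ij}$ has the same norm as $\sum_i\xi_i\otimes\xi_i$.

*A feasible law.* Draw $\theta\sim\pi$, and put $a=(a_{f_\theta}(Z_i))_i$ and $y=(a_{g_\theta}(Z_i))_i$. Then $\mathbb E_\pi yy^{\mathsf T}$ is the Gram matrix above. For suitable $c_1,C_1>0$ and large $N$, with probability at least $\frac12$ over $Z$,
$$\|\mathbb E_\pi yy^{\mathsf T}\|\le C_1,\qquad\mathbb E_\pi|y|^2\le C_1Nh^3,\qquad\mathbb E_\pi\,a\cdot y\ge c_1Nh^3 .$$
The first two bounds follow from $x\le C$, (11) and Markov's inequality. The third follows from (11) and Chebyshev's inequality, since $\mathbb E_\pi\,a\cdot y$ is a sum of $N$ bounded independent terms and $Nh^3\gg\sqrt N$.

For a small enough constant $\delta>0$, the pair $(a,\delta y)$ is feasible in Definition 4. Its value is at least $(c_1\delta-C_1\delta^2)Nh^3\ge\frac12c_1\delta Nh^3$. Since $V\ge0$ always, the lemma follows. ∎

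**Lemma 10.** The exact MMD permutation test with kernel (7), applied to all $N$ pairs, has $\sup_\theta\Delta_N(f_\theta)\le CNh^3$.

*Proof.* Let $\nu=k(x,x)\le Ch^{7/2-d}$, so that $|H_{ij}|\le4\nu$.

*The threshold.* Permute the pooled sample uniformly and condition on the resulting unordered pairs. Their orientations are independent uniform signs. So $\sum_{i\ne j}H_{ij}$ has conditional second moment $2\sum_{i\ne j}H_{ij}^2\le32\nu^2N^2$, and its $(1-\alpha)$-quantile is at most $6\nu N/\sqrt\alpha$. Adding the diagonal terms, acceptance implies
$$\sum_{i,j}H_{ij}\le C\nu N.\tag{12}$$

*Approximating the neuron.* Let $F$ be $f_\theta$ times a fixed smooth, compactly supported cutoff that equals 1 on the unit ball. For $|v|\le1$, the second difference $F(x+v)-2F(x)+F(x-v)$ is $O(|v|)$ within distance $|v|$ of the hyperplane $w\cdot x=b$, and $O(|v|^2)$ elsewhere. Its support is bounded, so Plancherel's theorem gives
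$$\int\sin^4(v\cdot\omega/2)\,|\hat F(\omega)|^2\,d\omega\le C|v|^3 .$$
Average over the ball $|v|\le1/\rho$. The average of $\sin^4(v\cdot\omega/2)$ is bounded below when $|\omega|\ge\rho$, so
$$\int_{|\omega|\ge\rho}|\hat F|^2\le C\rho^{-3}\qquad(\rho\ge1).\tag{13}$$

Let $m:\mathbb R^d\to[0,1]$ be smooth and even, supported in the unit ball, and equal to 1 on the ball of radius $\frac12$. Define $g$ by $\hat g(\omega)=m(h\omega)\hat F(\omega)$. Then $g$ is the convolution of $F$ with a function whose $L^1$ norm does not depend on $h$, so $\|g\|_\infty\le C$. By (13) and a sum over dyadic shells,
$$\|F-g\|_{L^2}^2\le Ch^3,\qquad\int|\hat g(\omega)|^2(1+|\omega|)^{7/2}\,d\omega\le Ch^{-1/2}.$$

*The excess.* By the definition of the kernel,
$$\sum_{i,j}H_{ij}=\int_{|\omega|\le1/h}\Big|\sum_j\big(e^{\mathrm i\omega\cdot X_j}-e^{\mathrm i\omega\cdot Y_j}\big)\Big|^2(1+|\omega|)^{-7/2}\,d\omega .$$
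Fourier inversion, Cauchy–Schwarz and (12) show that, on acceptance,
$$\sum_ia_g(U_i)\le C\sqrt{h^{-1/2}\nu N}\le C\sqrt{Nh^{3-d}}=CNh^3 .$$
The variable $a_{f_\theta-g}(U_1)$ is bounded and symmetric under $\Pr_0$, with second moment $O(h^3)$. By (1),
$$\Delta_N(f_\theta)\le CNh^3+N\log\mathbb E_0\cosh a_{f_\theta-g}(U_1)\le CNh^3 .\qquad\blacksquare$$

**Proof of Theorem 6.** For any nonempty open $O\subset\Theta$, the class $\{f_\theta:\theta\in O\}$ has $\Lambda_N=O(\sqrt{N\log N})$. By Theorem 5 and Lemma 9, for large $N$ every split test satisfies
$$\sup_{\theta\in O}\Delta_N(f_\theta)\ge c_O'N^{d/(d+3)},\qquad c'_O>0.\tag{14}$$
Taking $O=\Theta$ gives the lower bound for split tests.

Lemma 10 gives the matching upper bound for single units. The excess of that test is convex in $f$. It is also even, because swapping all pairs preserves the decision. The bound therefore extends to all of $\mathcal F$.

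For unrestricted tests, the lower bound is (2). For points $x_i$ in the unit ball, the Rademacher contraction inequality gives
$$\mathbb E\sup_\theta\Big|\sum_i\varepsilon_if_\theta(x_i)\Big|\le2\,\mathbb E\Big|\sum_i\varepsilon_ix_i\Big|+\mathbb E\Big|\sum_i\varepsilon_i\Big|\le3\sqrt N .$$
The supremum is unchanged by taking absolutely convex combinations. Hence $\mathfrak R_N\le6\sqrt N$, and Proposition 3 gives the upper bound.

Finally, fix a sequence of split tests. For each $m$, the set
$$\bigcup_{N\ge m}\big\{\theta:\Delta_N(f_\theta)>\eta_NN^{d/(d+3)}\big\}$$
is open by continuity of $\Delta_N$, and dense by (14). By Baire's theorem, the intersection of these sets over $m$ is a dense $G_\delta$. ∎
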